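# A Short Correctness Proof for Path Enumeration in the Network Pricing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the algorithm of Bui, Gendron and Carvalho that lists the paths a follower may choose in the network pricing problem. Their main theorem states that no bilevel feasible path is missed. We give a short, self-contained proof based on one observation: when the current path differs from a given bilevel feasible path, its first tolled arc outside that path identifies a branch in which the given path is still available. The proof needs no analysis of pruned subproblems and no monotonicity of the output. The same argument shows that the algorithm remains valid for pricing when ties between paths are allowed.

## 1 Introduction

In the network pricing problem (NPP), a leader places tolls on some arcs of a network, and each follower then travels along a cheapest path between two given nodes. The leader wants to collect as much revenue as possible. A path matters only if some choice of tolls makes it optimal for its follower, in which case it is called bilevel feasible. Lists of these paths are used to build path-based formulations and to delete useless arcs, so it is essential to know that the lists are complete.

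### 1.1 Related Literature

The NPP goes back to Labbé et al. [6] and, for several followers, to Brotcorne et al. [2]. Bouhtou et al. [1] gave a dominance rule for discarding paths. Didi-Biha et al. [5] generated paths by adapting the procedure of Lawler [7], which generalizes the algorithm of Yen [9]. Bui et al. [4] then designed an enumeration algorithm that uses only ordinary shortest path computations, and proved that it finds every bilevel feasible path [4, Theorem 9]. Later work includes a thesis on combinatorial pricing [3] and the use of bilevel feasible paths in network design [8].

The proof in [4] views the algorithm as a pruned version of Lawler's procedure and justifies each omission. One group of subproblems is discarded by dominance. The stopping rule is justified by a monotonicity lemma (Lemma 6 there). Subproblems for which no path is constructed require an induction on toll-free segments (Lemma 7), followed by a segment-by-segment replacement argument with two cases (Lemma 8).

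This is the only earlier proof known to us. All comparisons and statement numbers refer to the arXiv version of [4]. We have not examined the full texts of its journal version, of [3], or of [8].

### 1.2 Contribution and Paper Organization

We prove the same theorem, for the same algorithm, without those three lemmas and without Lawler's subproblems. We fix one bilevel feasible path and follow it through the run. A single splice of two paths shows which branch to follow, so discarded branches never have to be examined.

The ingredients are known. Tracking a path by a prefix and a set of forbidden arcs is the usual way to analyze Yen's algorithm [9], and splicing is a standard shortest path technique. Lemma 3 below is the dominance rule of [1] combined with the no-ties assumption of [4]. The subgraph it uses is implicit in the proof of [4, Theorem 3]. Our contribution is the argument of Lemma 5, which shows that Yen's invariant survives when branching is restricted to tolled arcs.

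Section 2 fixes the notation. Section 3 states the algorithm and proves the theorem. Section 4, which is not needed for that proof, treats ties.

## 2 The Network Pricing Problem

We describe the follower's problem in Section 2.1 and derive the one property of bilevel feasible paths that we need in Section 2.2.

### 2.1 Problem Formulation

Let $G=(V,A)$ be a finite directed graph with initial costs $c_a>0$ and a set $A_1\subseteq A$ of tolled arcs. Enumeration is performed for each follower separately, so we fix an origin $o$ and a destination $d$. As in [4], some $o$–$d$ path is assumed to be toll-free, that is, to have no arc in $A_1$.

A *walk* may repeat nodes, while a *path* may not. We write $p[u,v]$ for the subpath of $p$ from $u$ to $v$, and $c(w)$ for the initial cost of a walk $w$. The word "shortest" always refers to $c$. Since costs are positive, every shortest walk is a path.

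Given tolls $T_a\ge 0$ for $a\in A_1$, let $T(p)$ be the total toll on $p$. The follower chooses an $o$–$d$ path $p$ minimizing $c(p)+T(p)$.

### 2.2 Bilevel Feasible Paths

The following definition and assumption are those of [4].

**Definition 1.** An $o$–$d$ path is *bilevel feasible* if it minimizes $c(p)+T(p)$ for at least one $T\ge0$.

**Assumption 2.** No two bilevel feasible paths have equal initial cost.

For an $o$–$d$ path $b$, let $G_b$ be the graph obtained from $G$ by deleting the tolled arcs that are not on $b$.

**Lemma 3.** *Under Assumption 2, a bilevel feasible path $b$ is the only shortest $o$–$d$ walk in $G_b$.*

*Proof.* Let $b$ be optimal for $T$, and let $q$ be a shortest $o$–$d$ walk in $G_b$. Then $q$ is a path with $c(q)\le c(b)$ and $T(q)\le T(b)$. The optimality of $b$ forces equality in both. Hence $q$ is also optimal for $T$, and Assumption 2 gives $q=b$. ∎

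## 3 Path Enumeration

Section 3.1 restates Algorithm 1 of [4], and Section 3.2 proves that its output is complete.

### 3.1 The Algorithm

The algorithm keeps a set $C$ of candidate paths. Each candidate is created by the following operation, whose arguments are a path $r$ from $o$ to a node $s$ and a set $R\subseteq A_1$.

> **Add$(r,R)$.** Let $H$ be $G$ without the arcs of $R$ and without the nodes of $r$ that precede $s$. If $H$ has an $s$–$d$ path, append a shortest one to $r$ and insert the resulting path $p$ into $C$. Record its *root* $r$, its *spur node* $s(p)=s$, its *excluded set* $R(p)=R$, and $H(p)=H$.

> **Algorithm 1** (Bui et al. [4]). Start with $C=\varnothing$ and call Add$(o,\varnothing)$. While $C\neq\varnothing$, and for at most $N$ iterations:
>
> 1. Remove a shortest candidate $p$ from $C$ and output it.
> 2. If $p$ is toll-free, stop.
> 3. List the tolled arcs of $p[s(p),d]$ in order as $a_1,\dots,a_m$. Put $v_1=s(p)$, and let $v_i$ be the head of $a_{i-1}$ for $i\ge2$.
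> 4. For $i=1,\dots,m$, call Add$(p[o,v_i],\,R(p)\cup\{a_i\})$.

The candidate created by the $i$-th call, if any, is the $i$-th *child* of $p$. This child has $a_1,\dots,a_{i-1}$ in its root and avoids $a_i$. Its descendants inherit both properties, because roots are only extended along the parent and excluded sets only grow. The path $p$ itself uses all of $a_1,\dots,a_m$. By considering the last common ancestor of two candidates, we see that their sets of tolled arcs differ. Thus at most $2^{|A_1|}$ candidates are ever created.

### 3.2 Completeness of the Output

**Definition 4.** A candidate $p$ *covers* an $o$–$d$ path $b$ if $b$ begins with the root of $p$ and uses no arc of $R(p)$.

Suppose that $b$ begins with $r$ and avoids $R$. Since $b$ repeats no node, its remainder $b[s,d]$ lies in the graph $H$ of the call Add$(r,R)$. That call therefore does create a candidate $p$, and $p$ covers $b$. Moreover,

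$$
c(p[o,v])\le c(b[o,v])\qquad\text{for every node } v \text{ common to } p \text{ and } b. \tag{1}
$$

Indeed, the two paths agree up to $s$. For $v$ beyond $s$, both $p[s,v]$ and $b[s,v]$ lie in $H$, and the former is a subpath of a shortest path of $H$. Taking $v=d$ in (1) gives $c(p)\le c(b)$ whenever $p$ covers $b$.

**Lemma 5.** *Under Assumption 2, let $b$ be bilevel feasible. If the candidate $p$ removed in Step 1 covers $b$ and $p\ne b$, then a child of $p$ covers $b$.*

*Proof.* Since $c(p)\le c(b)$ and $p\neq b$, Lemma 3 shows that $p$ has a tolled arc that is not on $b$. Take the first such arc. The root of $p$ is part of $b$, so this arc is some $a_i$.

The node $v_i$ is on $b$, because it is either $s(p)$ or the head of the arc $a_{i-1}$ of $b$. Let

$$
w = p[o,v_i]\ \text{ followed by }\ b[v_i,d]. \tag{2}
$$

The walk $w$ lies in $G_b$ by the choice of $a_i$, and $c(w)\le c(b)$ by (1). Lemma 3 gives $w=b$. Hence $b$ begins with $p[o,v_i]$. It also avoids $R(p)\cup\{a_i\}$, so the $i$-th child exists and covers $b$. ∎

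**Theorem 6** (Bui et al. [4, Theorem 9]). *Under Assumption 2, Algorithm 1 outputs every bilevel feasible path once $N$ is large enough. Any $N\ge 2^{|A_1|}$ suffices.*

*Proof.* Suppose that a bilevel feasible path $b$ is never output. The first candidate covers $b$. By Lemma 5, $C$ still contains a candidate covering $b$ after every completed iteration. The run therefore cannot end because $C$ is empty. Nor can it complete $N$ iterations, since this would require $N+1$ candidates.

The run thus ends in Step 2, with a toll-free path $\pi$ selected while $C$ contains a candidate $p$ covering $b$. Then $c(\pi)\le c(p)\le c(b)$. Since $\pi$ lies in $G_b$, Lemma 3 gives $\pi=b$, a contradiction. ∎

The test $C\ne\varnothing$ is not written in [4], and it never fails. A shortest toll-free path is optimal when all tolls are large, so it is bilevel feasible. It therefore stays covered by a member of $C$ until it is output, at which point the algorithm stops.

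**Example 7.** Take tolled arcs $(o,u)$, $(u,v)$, $(v,d)$ of cost 1 each, and toll-free arcs $(o,v)$, $(u,d)$, $(o,d)$ of costs 3, 4 and 9. The first candidate is $o-u-v-d$.

For $b=o-u-d$, its first tolled arc outside $b$ is $(u,v)$, and the corresponding child is $b$. For $b=o-d$, that arc is $(o,u)$, and the child is $o-v-d$. Applying Lemma 5 again excludes $(v,d)$ and produces $b$.

## 4 Enumeration in the Presence of Ties

Theorem 6 fails without Assumption 2: of two shortest toll-free paths, at most one is output. In [4], the assumption is enforced by perturbing the costs. The splice (2) shows that the output contains all that is needed for pricing even without a perturbation.

**Theorem 8.** *Drop Assumption 2, let ties in Algorithm 1 be broken arbitrarily, and let $N\ge2^{|A_1|}$. For every $o$–$d$ path $q$, the output contains a shortest $o$–$d$ path of $G_q$.*

*Proof.* Let $B$ be the set of shortest $o$–$d$ walks of $G_q$, all of which are paths. Suppose that no member of $B$ is output. We claim that, initially and after every completed iteration, some candidate in $C$ covers some member of $B$. The first candidate covers them all.

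Suppose that the removed candidate $p$ covers $b\in B$. Then $c(p)\le c(b)$ and $p\notin B$, so $p$ does not lie in $G_q$, and hence not in $G_b\subseteq G_q$. Let $a_i$ be the first tolled arc of $p$ outside $b$, and form $w$ by (2). As before, $w$ lies in $G_b$ and $c(w)\le c(b)$, so $w\in B$. All tolled arcs of $w$ are on $b$, so $w$ avoids $R(p)\cup\{a_i\}$. Since $w$ begins with $p[o,v_i]$, the $i$-th child exists and covers $w$. This proves the claim.

As in the proof of Theorem 6, the run ends by outputting a toll-free path $\pi$ with $c(\pi)\le c(b)$ for some $b\in B$. Then $\pi\in B$, a contradiction. ∎

If $q$ is optimal for tolls $T$, the path $p$ given by Theorem 8 satisfies $c(p)\le c(q)$ and $T(p)\le T(q)$, and both must be equalities. Thus every optimal response of the follower is matched by an output path with the same cost to the follower and the same revenue to the leader.

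## 5 Conclusion

The completeness of the enumeration algorithm of [4] follows from two facts. A bilevel feasible path is the unique shortest path once all other tolled arcs are deleted, and a candidate covering it reaches each common node at no greater cost. Together, they force the two paths to agree up to the spur node of the branch that excludes the candidate's first tolled arc outside that path. With ties, the same splice yields an equally good path, so the costs need not be perturbed.
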